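# Two-stage sampled learning without assumptions on the regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distribution regression, a label is predicted from a bag of $N$ points drawn from an unobserved distribution, after training on $l$ labelled bags. Known convergence rates restrict the regression function by source or smoothness conditions. We show that no such restriction is needed. Our benchmark is the Bayes predictor given the test bag, and we assume only that the input distributions lie in a class $\mathcal P$. The benchmark can be approached uniformly over all meta distributions if and only if $\mathcal P$ is totally bounded in total variation. Our main result is an all-or-nothing law for classes with bounded densities: the minimax excess risk falls from $1$ to $0$ as $\log l$ crosses the Shannon capacity $C_N$ of the channel from a distribution to its bag. The window of the transition is explicit, and is $o(C_N)$ for the usual smoothness classes. For densities that are bounded below and lie in an RKHS ball with eigenvalue decay $j^{-b}$, the minimax rate is $\min\{1,e^{\Theta(N^{1/(b+1)})}l^{-b/(b+1)}\}$. For Sobolev classes and fixed $N$, ridge regression on mean embeddings attains this rate up to logarithms.

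## 1 INTRODUCTION

We study distribution regression with two-stage sampling, as formulated by Szabó, Gretton, Póczos and Sriperumbudur [1]. Pairs $(x_i,y_i)$, each consisting of a distribution and a label, are drawn from a meta distribution $\mathcal M$. The learner sees $y_i$ and a bag of $N$ points from $x_i$, and must predict the label of a new bag. For instance, $x_i$ may describe the cells of a tissue, the bag a biopsy, and $y_i$ the outcome of a treatment.

The authors of [1] asked whether mild conditions suffice for this task. Their theorem evaluates the predictor at the exact test distribution. In that formulation some restriction on the regression function is unavoidable, and their rates use the source condition of [3]. For functions of probability measures, such a condition is hard to check.

The original task has a different structure, because the test distribution is also seen only through a bag. Sampling smooths the regression function, however irregular it is. We therefore aim at

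1. characterizing the classes of input distributions for which the best predictor of $y$ from a bag is uniformly learnable, and
2. finding the number of bags required, and the rate of convergence, with matching lower bounds.

In short:

> **How many bags are needed if nothing is assumed about how the label depends on the distribution?**

**Review of related approaches:** The analysis of [1] was sharpened in [2, 5, 6], and a semi-supervised variant is treated in [7]. Póczos et al. [4] use a sampled test bag, but assume a Hölder regression function and a finite doubling dimension. Law et al. [8] account for finite bags through a Bayesian model. To our knowledge, all rates for distribution regression in this literature restrict the regression function.

Competing with the Bayes rule of an unknown prior is the empirical Bayes viewpoint of Robbins [9]. Sharp regret bounds are known for particular parametric models [10]. The law of a bag is a mixture of product measures, and such mixtures are studied in [11, 12, 13], with guarantees that depend on the number of components. Here that number is unrestricted, the components are nonparametric, and $N$ may grow.

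In information theory, the capacity $C_N$ is the minimax redundancy of coding one bag [14, 15]. Its order of magnitude is governed by metric entropy [16, 17]. Han and Verdú [18] showed that channel outputs can be simulated from about $e^{C_N}$ inputs, provided that the channel satisfies a strong converse. Concentration of output log-likelihoods for memoryless channels appears in [19]. Our channel repeats a single, possibly infinite-dimensional, input $N$ times.

Our **contribution** is to show that the number of bags needed is $e^{(1+o(1))C_N}$ for a broad range of classes. The main difficulty is a quantitative strong converse for arbitrary classes of bounded densities (Lemma 3). We also characterize learnability for all classes, and obtain the joint rate in $(l,N)$ for kernel classes. Finally, we show that on Sobolev classes the algorithm of [1] needs no source condition. These results do not address optimality within the prior family of [1], which has a different benchmark.

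## 2 THE DISTRIBUTION REGRESSION PROBLEM

**Notation:** Let $\mathcal X$ be a set with a countably generated $\sigma$-algebra. Let $\mathcal P$ be a nonempty class of probability measures on it, with the $\sigma$-algebra generated by the maps $x\mapsto x(E)$. We write $x^N$ for the $N$-fold product and $m_\pi=\int x^N\,d\pi(x)$ for a prior $\pi$ on $\mathcal P$. Measures are identified with their densities when convenient.

The total variation norm is $\|\cdot\|_1$, and we put
$$d_N(x,x')=\tfrac12\|x^N-x'^N\|_1,\qquad d_H^2(p,q)=1-\int\sqrt{pq}.$$
Note that $d_1\le d_N\le Nd_1$. The letters $A$ and $c$ denote large and small positive constants that may change between lines, and $\lesssim$ hides such a constant.

**Distribution regression:** Let $(x,y)\sim\mathcal M$, where $\mathcal M$ is any probability measure on $\mathcal P\times[-1,1]$. Given $(x,y)$, draw the bag $s=(u_1,\dots,u_N)\sim x^N$. The risk $\mathcal E[f]=\mathbb E(f(s)-y)^2$ is minimized by $f_N(s)=\mathbb E[y\mid s]$. An estimator $\hat f$ uses $l$ independent copies $(s_i,y_i)$ of $(s,y)$. Our **goal** is to determine
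$$r(l,N)=\inf_{\hat f}\sup_{\mathcal M}\big(\mathbb E\,\mathcal E[\hat f]-\mathcal E[f_N]\big),\qquad l^*(N,\varepsilon)=\min\{l\ge1:r(l,N)\le\varepsilon\}.$$

The minimax upper bounds use the progressive mixture rule [20]. Given a finite set $F$ of functions $\mathcal X^N\to[-1,1]$, let
$$\boxed{\ \hat f=\frac1{l+1}\sum_{i=0}^l\sum_{f\in F}w_i(f)f,\qquad w_i(f)\propto\exp\Big(-\frac18\sum_{j\le i}(f(s_j)-y_j)^2\Big),\ }$$
where each $w_i$ sums to one. It satisfies
$$\mathbb E\,\mathcal E[\hat f]\le\min_{f\in F}\mathcal E[f]+\frac{8\log|F|}{l+1}.\tag{1}$$

**Remarks:**

1. The zero predictor shows that $r\le1$. Thus $r\approx1$ means that, in the worst case, training is useless although the label is almost determined by the bag.
2. If $x$ itself were observed and the benchmark were $\mathbb E[y\mid x]$, the minimax excess risk would equal $1$ for every infinite $\mathcal P$. To see this, assign random labels to $G\gg l$ distinct inputs. Our positive results are therefore due to the second sampling stage.

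## 3 ASSUMPTIONS

We never restrict $\mathcal M$ beyond $x\in\mathcal P$ and $|y|\le1$. We use three increasingly strong conditions on $\mathcal P$. In each, $\nu$ is a probability measure, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

- **(P1)** Every $x\in\mathcal P$ has a density $p=dx/d\nu\le B$.
- **(P2)** The densities satisfy $\kappa\le p\le1/\kappa$, for some $\kappa\in(0,1)$.
- **(P3)** $\mathcal P$ consists of all densities $p=1+g$ that satisfy (P2) and $\|g\|_H\le R$, where $R>0$. Here $H$ is the separable RKHS of a bounded measurable kernel $k$. The eigenvalues of $k$ in $L^2(\nu)$ satisfy $\alpha\le j^bt_j\le\beta$ for all $j$, with $\alpha>0$ and $b>1$.

**Complexity of a class:** For a finitely supported prior $\pi$, let $\iota_\pi(x,s)=\log(dx^N/dm_\pi)(s)$. We choose versions with $\sum_x\pi(x)e^{\iota_\pi(x,s)}\le1$ for every $s$. Under $\mathbb P_\pi$, let $x\sim\pi$ and $s\sim x^N$. Taking suprema over such priors, define
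$$C_N=\sup_\pi\mathbb E_\pi\iota_\pi,\qquad I_N(\delta)=\inf\{t\ge0:\sup_\pi\mathbb P_\pi(\iota_\pi>t)\le\delta\}.$$
Thus $C_N$ is the largest mutual information between a distribution and its bag. Let $V_N(\delta)$ be the logarithm of the smallest size of a $\delta$-net in $(\mathcal P,d_N)$.

**Discussion of the assumptions:**

1. (P1) covers Lipschitz densities on a cube, as in [4], including densities that vanish.
2. (P2) covers the families $\{p\propto e^g:\|g\|_H\le R\}$ on any domain with a bounded kernel.
3. For a Sobolev kernel of order $\tau>d/2$ in dimension $d$, the exponent in (P3) is $b=2\tau/d$.
4. The size of $C_N$ can be read off from the metric entropy. Table 1 gives examples, derived in Section A.2.

**Table 1:** Classes satisfying (P2). The last column is from Consequence 1, for fixed $\varepsilon\in(0,1)$.

| Class | $L^2$ entropy at scale $\delta$ | $C_N$ | $l^*(N,\varepsilon)$ |
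|---|---|---|---|
| dimension $D>0$ | $(D+o(1))\log(1/\delta)$ | $(D/2+o(1))\log N$ | $N^{D/2+o(1)}$ |
| analytic type, $a>1$ | $\Theta(\log^a(1/\delta))$ | $\Theta(\log^aN)$ | $e^{(1+o(1))C_N}$ |
| (P3) | $\Theta(\delta^{-2/b})$ | $\Theta(N^{1/(b+1)})$ | $e^{(1+o(1))C_N}$ |

## 4 THRESHOLD, CONSISTENCY, CONVERGENCE RATE

We first state the results and then derive the main theorem from three lemmas. The remaining proofs are in the supplement.

At a high level, about $e^{C_N}$ distributions can be told apart from a single bag, and their labels must be learned one by one. Conversely, every meta distribution produces nearly the same labelled bags as one with about $e^{C_N}$ atoms. Both statements require the information in a bag to concentrate around its mean.

**Main theorem (capacity threshold).** *Let $0<\varepsilon<1$. Put $L=1+\log(BN/\varepsilon)$ under (P1), or $L=1+2\log(1/\kappa)$ under (P2). With a universal constant $A$, let*
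$$\Delta=A\Big(L\sqrt{C_N\log(2/\varepsilon)}+L^2\log(2/\varepsilon)\Big).$$

*(i) If $\log l\le C_N-\Delta$, then $r(l,N)\ge1-\varepsilon$.*

*(ii) If $\log l\ge C_N+\Delta+\log\big(1+V_N(\varepsilon/100)\big)$, then $r(l,N)\le\varepsilon$.*

*The estimator in (ii) depends only on $(\mathcal P,l,N,\varepsilon)$. If $x$ lies almost surely in a subclass $\mathcal P'$, its guarantee holds with $C_N$ replaced, also in $\Delta$, by the capacity of $\mathcal P'$.*

**Consequence 1 (sharp threshold).** *Let $N\to\infty$. Suppose that $C_N/L^2\to\infty$ and that $\log(1+V_N(\delta))=o(C_N)$ for every $\delta>0$. Then, for every fixed $\varepsilon\in(0,1)$,*
$$\log l^*(N,\varepsilon)=(1+o(1))\,C_N.$$
*This applies to all classes in Table 1, and to the class of all densities on a cube with a given positive Lipschitz constant.*

**Consequence 2 (adaptation to intrinsic dimension).** *Assume (P3). Suppose that $x$ lies almost surely in an unknown subclass whose $L^2$ covering numbers are $O(\delta^{-D})$. Then $N^{D/2+1/b+o(1)}$ bags suffice for any fixed excess risk.*

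The next result holds for every class. It also shows that an entropy term is needed in (ii).

**Theorem 1 (uniform consistency).** *For every $\mathcal P$ and every $N$, we have $r(l,N)\to0$ as $l\to\infty$ if and only if $\mathcal P$ is totally bounded in total variation. Moreover, for $0<\varepsilon<1$ and a universal $A$,*
$$\max\Big\{\varepsilon^{3/2}e^{I_N(5\sqrt\varepsilon)},\ \frac{\varepsilon\,(V_N(5\sqrt\varepsilon)-2)}{2(1+C_N)^2}\Big\}\le l^*(N,\varepsilon)\le\frac{A}{\varepsilon^3}\,e^{I_N(\varepsilon/100)}\big(1+V_N(\varepsilon/100)\big).$$
*The second lower bound is omitted if $C_N=\infty$.*

For kernel classes we also obtain the rate beyond the threshold.

**Theorem 2 (minimax rate).** *Under (P3), there are $c,A>0$, independent of $l$ and $N$, such that for all $l,N\ge1$,*
$$c\min\big\{1,\ e^{cN^{1/(b+1)}}l^{-b/(b+1)}\big\}\le r(l,N)\le\min\big\{1,\ e^{AN^{1/(b+1)}}l^{-b/(b+1)}\big\}.$$

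**Note:** In the Sobolev case, $f_N$ is a function of $Nd$ variables and the labels are arbitrary. Yet the rate in $l$ is $l^{-2\tau/(2\tau+d)}$, that of estimating a single density in $d$ variables, with no logarithmic loss.

We now return to the algorithm of [1]. Write $\hat\mu_s=N^{-1}\sum_nk(\cdot,u_n)$. Let $\mathcal H$ be the RKHS of the kernel $K(\mu,\mu')=\exp\langle\mu,\mu'\rangle_H$ from [21], and let
$$f^\lambda=\arg\min_{f\in\mathcal H}\ \frac1l\sum_{i=1}^l(f(\hat\mu_{s_i})-y_i)^2+\lambda\|f\|_{\mathcal H}^2 .$$

**Theorem 3 (ridge regression).** *Assume (P3) on the $d$-dimensional torus, with Lebesgue measure and*
$$k(u,v)=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-\tau}e^{2\pi\mathrm i\,j\cdot(u-v)},$$
*where $\tau>d/2$ is an integer. Fix $N$, let $l\ge3$, and take $\lambda=((\log l)^{N-1}/l)^{b/(b+1)}$. Then the predictor $s\mapsto f^\lambda(\hat\mu_s)$ has expected excess risk at most $A_N\lambda$, where $A_N$ does not depend on $l$ or $\mathcal M$.*

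**Proof of main theorem:** A *code* is a list $x_1,\dots,x_G$ together with a decoder $\hat\jmath:\mathcal X^N\to\{1,\dots,G\}$. Its *success probability* is $G^{-1}\sum_jx_j^N(\hat\jmath=j)$.

**Lemma 1.** *(a) A code in $\mathcal P$ with success probability $\rho$ gives $r(l,N)\ge\rho^2-l/G$.*

*(b) For every finitely supported $\pi$, every real $t$ and every $G$, there is a code in the support of $\pi$ with $\rho\ge\mathbb P_\pi(\iota_\pi>t)-Ge^{-t}$.*

**Lemma 2.** *Let $\delta=\varepsilon/100$ and $V=V_N(\delta)<\infty$. There is an estimator, depending only on $(\mathcal P,l,N,\varepsilon)$, with the following property. Suppose that $x\in\mathcal P'\subseteq\mathcal P$ almost surely. Let $\Lambda=\min\{e^{I_N(\delta)},e^V/\delta\}$, with $I_N$ computed for $\mathcal P'$. If $l\ge12500\,\varepsilon^{-3}\Lambda(1+V)$, then the expected excess risk is at most $\varepsilon$.*

For a finite class $\mathcal Q$ with capacity $C$, let $\pi^*$ be a prior attaining the capacity and put $Q=m_{\pi^*}$. The standard optimality conditions [14, Theorem 4.5.1] state that $\mathrm{KL}(p^N\|Q)\le C$ for all $p\in\mathcal Q$, with equality on the support of $\pi^*$.

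**Lemma 3 (concentration of information).** *Suppose that $p/p'\le e^L$ for all $p,p'\in\mathcal Q$, where $L\ge1$. For every $p\in\mathcal Q$ and $t\ge1$, with a universal $A$,*
$$p^N\Big(\Big|\log\frac{p^N}{Q}-\mathrm{KL}(p^N\|Q)\Big|\ge A\big(L\sqrt{Ct}+L^2t\big)\Big)\le2e^{-t}.$$

Set $t=\log(600/\varepsilon)$ and $\eta=\varepsilon/(400(1+C_N))$.

- **Reduction to bounded likelihood ratios.** Under (P2), let $\tilde x=x$. Under (P1), let $\tilde x=(1-\eta/N)x+(\eta/N)\nu$. Then $d_N(x,\tilde x)\le\eta$. In the second case the likelihood ratios among the $\tilde x$ are at most $BN/\eta$, and $\log(BN/\eta)\lesssim L$ because $C_N\le N\log B$.

  A bag from $\tilde x$ arises from a bag from $x$ by random replacements that are independent of $x$. Hence smoothing cannot increase mutual information. With probability at least $1-\eta$ nothing is replaced, and revealing whether this happened adds at most $\log2$ to the information. So the smoothed class has capacity at least $(1-\eta)C_N-\log2\ge C_N-1$.

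  Let $w\lesssim L\sqrt{C_Nt}+L^2t$ be a common upper bound for the deviation in Lemma 3, over all finite smoothed subclasses.

- **Part (i).** Choose a finite smoothed subclass of capacity at least $C_N-2$. By Lemma 3,
$$\mathbb P_{\pi^*}(\iota_{\pi^*}>C_N-2-w)\ge1-2e^{-t}.$$
Apply Lemma 1(b) with $G=\lceil2l/\varepsilon\rceil$, and replace each codeword $\tilde x$ by $x$. The success probability is at least
$$1-2e^{-t}-\eta-(3l/\varepsilon)e^{2+w-C_N}.$$
This is at least $1-\varepsilon/4$ when $\Delta\ge w+2+\log(24/\varepsilon^2)$. Lemma 1(a) then gives $r\ge(1-\varepsilon/4)^2-\varepsilon/2\ge1-\varepsilon$.

- **Part (ii).** Let $\pi$ be finitely supported, and let $Q$ be the optimal mixture for its smoothed support. By Lemma 3, every $x$ in the support and every event $E$ satisfy
$$x^N(E)\le\eta+2e^{-t}+e^{C_N+w}Q(E).$$
Take $E_x=\{\iota_\pi(x,\cdot)>C_N+w+t\}$. By Markov's inequality, $\sum_x\pi(x)\mathbf 1_{E_x}\le e^{-C_N-w-t}$ pointwise. Averaging over $x$ gives
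$$\mathbb P_\pi(\iota_\pi>C_N+w+t)\le\eta+3e^{-t}\le\varepsilon/100.$$
Thus $I_N(\varepsilon/100)\le C_N+w+t$. The same argument applies to any subclass, and Lemma 2 completes the proof. ∎

## 5 CONCLUSION

When the test distribution is observed through a bag, distribution regression admits uniform rates with no assumption on the regression function. Total boundedness of the input class decides whether this is possible. For the usual smoothness classes, the Shannon capacity determines the logarithm of the number of bags needed.

Two questions remain. Our optimal estimators aggregate very large families, and we do not know whether a polynomial-time method reaches the threshold: Theorem 3 concerns fixed $N$ only. Also, the constants $c$ and $A$ in the exponents of Theorem 2 do not match.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of (1), and a Comparison of Bayes Predictors

For $|y|\le1$, the map $a\mapsto e^{-(a-y)^2/8}$ is concave on $[-1,1]$. Let $W_i$ be the average over $F$ of the unnormalized weights at step $i$, and treat the test pair as pair $l+1$. By Jensen's inequality, $\sum_fw_i(f)f$ has loss at most $8\log(W_i/W_{i+1})$ on pair $i+1$. These bounds sum to $-8\log W_{l+1}$, which is at most the total loss of any $f\in F$ plus $8\log|F|$. Taking expectations and using convexity gives (1).

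Replacing $y$ by a random sign with conditional mean $y$ does not change $\mathcal E[f]-\mathcal E[f_N]=\mathbb E(f-f_N)^2$. When bounding the minimum in (1), we may therefore assume that $y\in\{\pm1\}$.

Let $P,P'$ be laws on $\mathcal X^N\times\{\pm1\}$, with Bayes predictors $f,f'$ taking values in $[-1,1]$. Then
$$\int(f-f')^2\,dP\le\min\{4\|P-P'\|_1,\ 2\,\mathrm{KL}(P\|P')\}.\tag{2}$$
The second bound is Pinsker's inequality for the label given the bag. The first follows from $|f-f'|\le2$ and the following identity for the densities $P_\pm,P'_\pm$:
$$(P_++P_-)(f-f')=(1-f')(P_+-P'_+)-(1+f')(P_--P'_-).$$

### A.2 Proof of Table 1 and of the Consequences

Suppose that $G$ distributions are $\delta$-separated in $d_H$. By the Bhattacharyya and union bounds, maximum likelihood decoding from $N$ points errs with probability at most $Ge^{-N\delta^2}$. Fano's inequality gives
$$C_N\ge(1-Ge^{-N\delta^2})\log G-\log2.\tag{3}$$
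Under (P2),
$$d_H^2(p,q)\ge\frac\kappa8\|p-q\|^2,\qquad\mathrm{KL}(p\|q)\le\chi^2(p\|q)\le\frac{\|p-q\|^2}\kappa.\tag{4}$$
If $G$ members of $\mathcal P$ form a $\delta$-net in $L^2$, comparison with their uniform mixture gives $C_N\le\log G+N\delta^2/\kappa$, as in [17].

The column $C_N$ of Table 1 follows from these two bounds, at the following $L^2$ scales.

- In the first two rows, use $\delta=N^{-1/2}$ for the upper bound. For the lower bound, use $\delta=N^{-1/2}\log N$ and $\delta=N^{-1/4}$, respectively.
- In the last row, use a large multiple of $N^{-b/(2b+2)}$ for both bounds. The stated entropy follows from the classical bound for ellipsoids and from the packings in Section A.8.

By Pinsker's inequality, $d_N^2\le N\|p-q\|^2/(2\kappa)$. So for fixed $\delta$, $V_N(\delta)$ is polylogarithmic in $N$ in the first two rows, and is $O(N^{1/b})$ in the last.

The Lipschitz class has $V_N(\delta)\lesssim(N/\delta)^d$. It contains a periodic Sobolev class of type (P3), so its capacity grows at least like a power of $N$.

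Consequence 1 now follows from part (ii) of the main theorem, and from part (i) with $(1-\varepsilon)/2$ in place of $\varepsilon$. For Consequence 2, the subclass has capacity at most $(D/2)\log N+O(1)$, while $V_N(\varepsilon/100)=O(N^{1/b})$. ∎

### A.3 Proof of Lemma 1

(a) Draw independent fair signs $\sigma_1,\dots,\sigma_G$. Let $\mathcal M_\sigma$ be the law of $(x_j,\sigma_j)$ for a uniform index $j$. Averaging also over $\sigma$, we have
$$\mathbb E[f_N\sigma_{\hat\jmath}]=\mathbb E[y\,\sigma_{\hat\jmath}]=\rho.$$
Hence $\mathbb Ef_N^2\ge\rho^2$, and the average Bayes risk is at most $1-\rho^2$.

With probability at least $1-l/G$, the test index does not occur in training. Its label is then a fair sign independent of everything observed. So every estimator has average risk at least $1-l/G$.

(b) This is Shannon's random coding argument. Draw the codewords independently from $\pi$, and decode to the first $j$ with $\iota_\pi(x_j,s)>t$, if there is one. The true codeword passes this test with probability $\mathbb P_\pi(\iota_\pi>t)$. Any other codeword is independent of $s$, and passes with probability at most $e^{-t}$. Some realization is at least as good as the average. ∎

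### A.4 Proof of Lemma 2

The approximation step is the soft covering argument of [18]. Fix a $\delta$-net of size $e^V$, and put $n=\lceil\varepsilon l/(50(1+V))\rceil$. Consider the meta distributions that are uniform on a list of $n$ pairs, each consisting of a net point and a sign. Let $F$ be the set of their Bayes predictors, so that $\log|F|\le n(1+V)$. We approximate the law of $(s,y)$ in three steps.

1. Partition $\mathcal P$ according to the nearest net point. In each cell that meets $\mathcal P'$, move $x$ to a fixed member of $\mathcal P'$ in that cell. This costs at most $4\delta$ in $\|\cdot\|_1$.

   Let $\pi$ be the resulting prior and $Z_x=dx^N/dm_\pi$. Then $\mathbb P_\pi(Z_x>\Lambda)\le\delta$. For the first value of $\Lambda$, this is the definition of $I_N$. For the second, note that $Z_x\le1/\pi(x)$ and that $\pi$ has at most $e^V$ atoms.

2. Replace this meta distribution by the empirical measure of $n$ independent draws from it. Split $Z_x$ according to whether $Z_x>\Lambda$. The large part costs at most $2\delta$ in expectation.

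   For each bag $s$ and sign $y_0$, the empirical average of the bounded part has variance at most $\Lambda\,\mathbb E[Z_x(s)\mathbf 1_{y=y_0}]/n$. Summing the standard deviations over $y_0$ and integrating against $m_\pi$ gives at most $\sqrt{2\Lambda/n}$. Fix a realization that is no worse than the expectation.

3. Move each of the $n$ atoms to its net point. This costs at most $2\delta$.

By (1) and (2), the expected excess risk is at most
$$32\delta+4\sqrt{2\Lambda/n}+8n(1+V)/l.$$
The condition on $l$ gives $250\Lambda/\varepsilon^2\le n\le\varepsilon l/(25(1+V))$. The three terms are therefore at most $0.32\varepsilon$, $0.36\varepsilon$ and $0.32\varepsilon$. ∎

### A.5 Proof of Lemma 3

We use the entropy method [22]. The influence of one point on $\log(p^N/Q)$ is controlled by the error of a Bayes predictive density. We show that this error remains of order $(1+C)/N$ under exponential tilting. All constants in this section are universal.

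Take densities with respect to a member of $\mathcal Q$, so that they lie in $[e^{-L},e^L]$. Fix $p\in\mathcal Q$, and put
$$\iota=\log\frac{p^N}Q,\qquad\psi(\lambda)=\log\int e^{\lambda\iota}p^N,\qquad S=e^{\lambda\iota-\psi(\lambda)}p^N.$$
The law $S$ is exchangeable, and
$$\Gamma:=\mathrm{KL}(S\|p^N)=\lambda\psi'-\psi,\qquad\mathrm{KL}(S\|Q)=\Gamma+\psi'.$$
Let $n=N-1$ and $s'=(u_1,\dots,u_n)$. Let $\hat q$ be the conditional density of $u_N$ given $s'$ under $Q$. It is the posterior mean of $p'\sim\pi^*$ given $s'$.

**Step 1: a partition.** Put $G_0=\lceil e^{2C+2}\rceil$ and $\delta^2=\log(2G_0)/N$. If $\mathcal Q$ contained $G_0$ points that are $\delta$-separated in $d_H$, then (3) would give $C\ge C+1-\log2$. Hence $\mathcal Q$ splits into $G<G_0$ cells, each inside a Hellinger ball of radius $\delta$. Note that $\log G+N\delta^2\lesssim1+C$.

Let $q_j$ maximize $\int\sqrt{pq}$ over the convex hull of cell $j$, and call the maximum $\rho_j$. Every $p'$ in that cell satisfies
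$$\int p'\sqrt{p/q_j}\le\rho_j,\qquad d_H(p',q_j)\le2\delta.\tag{5}$$
The first inequality comes from differentiating along the segment from $q_j$ to $p'$. The second holds because Hellinger balls are convex.

**Step 2: the predictive error under $S$.** Consider two laws for $(s',p')$. Under $\mathbb P_1$, $s'$ has its marginal under $S$. Under $\mathbb P_2$, it has its marginal under $Q$. Under both, $p'$ is then drawn from the posterior $\pi^*(\cdot\mid s')$. Thus $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\Gamma+\psi'$, and under $\mathbb P_2$ we have $s'\sim p'^n$ given $p'$.

Let $j$ be the cell of $p'$, and put
$$\phi=\tfrac12\log\frac{p^n}{q_j^n}(s')-n\log\rho_j.$$
By (5), $\mathbb E_2e^\phi\le1$. The variational inequality $\mathbb E_1\phi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_2)+\log\mathbb E_2e^\phi$ gives $\mathbb E_1\phi\le\Gamma+\psi'$. The same inequality, applied to $S$ and $p^N$, gives
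$$\mathbb E_1\log\frac{q_j^n}{p^n}\le\mathbb E_S\log\sum_{i\le G}\frac{q_i^n}{p^n}\le\Gamma+\log G.$$
Since $d_H^2(p,q_j)\le-\log\rho_j$, we obtain
$$n\,\mathbb E_1d_H^2(p,q_j)\le\Gamma+\psi'+\tfrac12(\Gamma+\log G).$$
By convexity and (5),
$$\mathbb E_Sd_H^2(p,\hat q)\le\mathbb E_1d_H^2(p,p')\le2\,\mathbb E_1d_H^2(p,q_j)+8\delta^2.$$
Both $\Gamma$ and $\Gamma+\psi'$ are nonnegative, and $d_H\le1$. Therefore
$$N\,\mathbb E_Sd_H^2(p,\hat q)\lesssim2\Gamma+\psi'+1+C.\tag{6}$$

**Step 3: tensorization.** The chain rule and convexity of relative entropy, together with exchangeability, give
$$\Gamma\le N\,\mathbb E_S\,\mathrm{KL}\big(S(\cdot\mid s')\,\|\,p\big).$$
The density $S(\cdot\mid s')$ is proportional to $pe^{\lambda z}$, where $z=\log(p/\hat q)\in[-L,L]$. For $|\lambda|\le1/L$, bounding relative entropy by $\chi^2$ yields
$$\mathrm{KL}\big(S(\cdot\mid s')\,\|\,p\big)\lesssim\lambda^2\int pz^2\lesssim\lambda^2L^2d_H^2(p,\hat q).$$
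The last step uses $|z|\lesssim L|1-e^{-z/2}|$ on $[-L,L]$. Combining this with (6), for $a=AL^2\ge L^2$,
$$\Gamma\le a\lambda^2(2\Gamma+\psi'+1+C).$$

**Step 4: integration.** For $0<|\lambda|\le1/(4a)$, the last display implies
$$(\psi/\lambda)'=\Gamma/\lambda^2\le2a(\psi'+1+C).$$
Integrate from $0$ to $\lambda$, and multiply by $\lambda$. For either sign of $\lambda$, the function $g=\psi-\lambda\psi'(0)\ge0$ satisfies
$$g\le2a\lambda g+2a\lambda^2\big(\psi'(0)+1+C\big).$$
Now $\psi'(0)=\mathrm{KL}(p^N\|Q)\le C$ and $2a|\lambda|\le1/2$, so $g\le8a\lambda^2(1+C)$. Chernoff's bound with $|\lambda|=\min\{1/(4a),\sqrt{t/(a(1+C))}\}$ proves the lemma. ∎

### A.6 Proof of Theorem 1

Lemma 2 gives the upper bound on $l^*$. Since $\Lambda\le e^V/\delta$ and $d_N\le Nd_1$, it also shows that total boundedness implies $r\to0$.

**First lower bound.** Let $0\le t<I_N(5\sqrt\varepsilon)$ and $l\le\varepsilon^{3/2}e^t$. Lemma 1 with $G=\lceil l/\varepsilon\rceil$ gives $\rho\ge3\sqrt\varepsilon$, and hence $r\ge8\varepsilon$. If $I_N(5\sqrt\varepsilon)=0$, the bound is trivial.

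**Second lower bound.** We use a conditioning argument similar to that of [23]. Put $\delta=5\sqrt\varepsilon$, and take $x_1,\dots,x_G$ at pairwise $d_N$-distances greater than $\delta$. We can arrange $\log G\ge V_N(\delta)$, or $G$ arbitrarily large if $V_N(\delta)=\infty$. It suffices to prove that $r>\varepsilon$ whenever
$$l(1+C_N)^2/\varepsilon\le\tfrac12\log G-\log2.\tag{7}$$

Let $j$ be uniform, and draw bags $S_1,S_2,\dots$ independently from $x_j^N$. Let $\pi_t$ be the posterior of $x_j$ after $t$ bags. Put $m_t=m_{\pi_t}$ and $a_t=\mathbb E\,\mathrm{KL}(x_j^N\|m_t)$. Then $a_0\le C_N$, and
$$a_t-a_{t'}=\mathbb E\,\mathrm{KL}(m_{t'}\|m_t)\ge0\qquad(t'\ge t).$$
By telescoping, some $t\le l(1+C_N)/\varepsilon$ satisfies $\mathbb E\,\mathrm{KL}(m_{t+l}\|m_t)\le\varepsilon$.

The mutual information between $j$ and the first $t$ bags is $\sum_{i<t}a_i\le tC_N$. By (7) and Fano's inequality, every estimate of $j$ from these bags errs with probability at least $1/2$. Applying this to the index whose bag law is nearest to $m_t$, we find that $\frac12\|x_j^N-m_t\|_1\ge\delta/2$ with probability at least $1/2$.

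Define a random meta distribution as follows. The label is a fair sign. If $y=1$, then $x=x_j$, and if $y=-1$, then $x\sim\pi_t$. For each realization,
$$\mathbb Ef_N^2\ge(\mathbb E|f_N|)^2=\big(\tfrac12\|x_j^N-m_t\|_1\big)^2.$$
So the average Bayes risk is at most $1-\delta^2/8$.

A training set can be simulated from $S_1,\dots,S_{t+l}$ and independent randomness: positive bags are taken from the last $l$ bags, and negative bags are drawn from $m_t$. Given this information, the two class-conditional laws of the test bag are $m_{t+l}$ and $m_t$. Every estimator thus has conditional risk at least
$$1-\int\frac{(m_{t+l}-m_t)^2}{2(m_{t+l}+m_t)}\ge1-\int\big(\sqrt{m_{t+l}}-\sqrt{m_t}\big)^2\ge1-\mathrm{KL}(m_{t+l}\|m_t).\tag{8}$$
It follows that $r\ge\delta^2/8-\varepsilon>\varepsilon$.

**Necessity of total boundedness.** Let $x_1,x_2,\dots$ be $\delta$-separated in $d_1$, for some $\delta>0$. Let $p_j$ be their densities with respect to $\nu=\sum_j2^{-j}x_j$. We use the standard dichotomy for sequences in $L^1$ [24, Chapter 5].

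Suppose first that $(p_j)$ is not uniformly integrable. Along a subsequence, there are sets $E_j$ with $\nu(E_j)\to0$ and $x_j(E_j)\ge2\eta>0$. After further thinning, $x_j(\bigcup_{i>j}E_i)\le\eta$. The disjoint sets $E_j\setminus\bigcup_{i>j}E_i$, applied to $u_1$, give codes of every size with success probability at least $\eta$. By Lemma 1, $r\ge\eta^2$ for all $l$.

Otherwise, by the Dunford–Pettis theorem, we may assume that $p_j\to p$ weakly in $L^1$. Let $\mathcal M_j$ be uniform on $(x_{2j},1)$ and $(x_{2j+1},-1)$. Its Bayes risk is at most $1-\delta^2$.

Given all $l+1$ labels, the joint density of the training and test bags is a tensor product of factors $p_{2j}$ and $p_{2j+1}$. These products are uniformly integrable and converge to $p^{N(l+1)}$ on rectangles, so they converge weakly in $L^1$. Fix an estimator, and clip it to $[-1,1]$, which cannot increase its risk. Its loss is then bounded. Its risk therefore converges to the risk under the limit law, where the test label is an independent fair sign. That risk is at least $1$, and so $r\ge\delta^2$ for all $l$. ∎

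### A.7 Proof of the Upper Bound in Theorem 2

Here and in Section A.8, constants depend only on the parameters in (P3) and on the bound of $k$.

Fix $q\in\mathcal P$, and put
$$\theta_p=\sqrt{2N/\kappa}\,(p-q),\qquad\Phi(\theta)=\big(\theta^{\otimes m}/\sqrt{m!}\big)_{m\ge0},\qquad\Phi_\pi=\int\Phi(\theta_p)\,d\pi(p).$$
Thus $\Phi_\pi$ is the mean embedding of the prior for the kernel $e^{\langle\theta,\theta'\rangle}$. The next lemma is a nonparametric analogue of the moment bounds for Gaussian mixtures in [25].

**Lemma 4.** *Let $J>0$, and let $\pi,\pi'$ be carried by $\{p\in\mathcal P:N\|p-q\|^2\le J\}$. Then*
$$\chi^2(m_\pi\|m_{\pi'})\le e^{2J/\kappa}\|\Phi_\pi-\Phi_{\pi'}\|^2.$$

*Proof.* For real $a$ and $w\in L^2(\nu)$ with $\int w\,d\nu=0$, let $T(a,w)=aq+\sqrt{\kappa/2}\,w$. For $p$ in the stated set,
$$\int\frac{T(a,w)^2}p\,d\nu=a^2+\int\frac{\big(a(q-p)+\sqrt{\kappa/2}\,w\big)^2}p\,d\nu\le\Big(1+\frac{2J}{\kappa N}\Big)(a^2+\|w\|^2).$$
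So $T^{\otimes N}$, as a map into $L^2(\nu^N/p^N)$, has squared norm at most $e^{2J/\kappa}$. Every $p'$ equals $T(1,\theta_{p'}/\sqrt N)$. Hence
$$\int\frac{(m_\pi-m_{\pi'})^2}{p^N}\,d\nu^N\le e^{2J/\kappa}\sum_{m=0}^N\binom Nm N^{-m}\Big\|\int\theta_{p'}^{\otimes m}\,d(\pi-\pi')\Big\|^2\le e^{2J/\kappa}\|\Phi_\pi-\Phi_{\pi'}\|^2.$$
Now average over $p\sim\pi'$, and use Jensen's inequality in the form $1/m_{\pi'}\le\int(1/p^N)\,d\pi'(p)$. ∎

From now on, $J=\lceil N^{1/(b+1)}\rceil$. The class $\mathcal P$ has $L^2$ entropy $O(J)$ at scale $J^{-b/2}$. It therefore splits into $G\le e^{AJ}$ cells, each with a centre $q\in\mathcal P$ such that $N\|p-q\|^2\le J$ on the cell.

**Lemma 5.** *Let $\mathcal C$ be the set of all $\Phi_\pi$ with $\pi$ carried by a given cell. For every $\eta>0$, $\mathcal C$ contains an $\eta$-net of logarithmic size at most $e^{AJ}\eta^{-2/b}$.*

*Proof.* Split the eigenbasis of $k$ into blocks. Block $0$ contains the indices $j\le J$, and block $i\ge1$ contains $J2^{i-1}<j\le J2^i$. Block $i$ has dimension at most $J2^i$. By (P3) and the choice of cells, the components of $\theta_p$ satisfy $\|\theta^{(i)}\|^2\le aJ2^{-ib}$ for a constant $a$.

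Expand $e^{\langle\theta,\theta'\rangle}$ block by block. This identifies $\Phi$ isometrically with the orthogonal sum of the components
$$\bigotimes_i\frac{(\theta^{(i)})^{\otimes m_i}}{\sqrt{m_i!}},$$
indexed by finitely supported sequences $\mathbf m=(m_i)$ of nonnegative integers. Write $|\mathbf m|=\sum_im_i$. The dimension and the norm of component $\mathbf m$ are at most
$$D_{\mathbf m}=\prod_i\binom{J2^i+m_i-1}{m_i},\qquad\varrho_{\mathbf m}=\prod_i\Big(\frac{(aJ2^{-ib})^{m_i}}{m_i!}\Big)^{1/2}.$$
The component $\mathbf m=0$ is constant. For $\mathbf m\ne0$, let $n$ be the largest index with $m_n>0$.

For unit vectors $v_i,v_i'$,
$$\Big\|\bigotimes_iv_i^{\otimes m_i}-\bigotimes_iv_i'^{\otimes m_i}\Big\|^2\le\sum_im_i\|v_i-v'_i\|^2,$$
since $1-\prod z_i\le\sum(1-z_i)$ for $z_i\in[-1,1]$. By the Sudakov–Fernique inequality [26, Chapter 7], these unit tensors have Gaussian width at most $\sum_i\sqrt{m_iJ2^i}$. Adjoining the origin adds at most $1$, and taking the convex hull changes nothing. Thus component $\mathbf m$ of $\mathcal C$ has width at most $2\varrho_{\mathbf m}|\mathbf m|\sqrt{J2^n}$.

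Consequently, the intersection of $\mathcal C$ with any ball of radius $\delta$ has Gaussian width at most
$$W(\delta)=\sum_{\mathbf m\ne0}\min\Big\{\delta\sqrt{D_{\mathbf m}},\ 2\varrho_{\mathbf m}|\mathbf m|\sqrt{J2^n}\Big\}.$$
Obtain $\mathbf m'$ from $\mathbf m$ by lowering $m_n$ by one. Then
$$D_{\mathbf m}\le J2^nD_{\mathbf m'},\qquad\varrho_{\mathbf m}\le\sqrt{aJ2^{-nb}}\,\varrho_{\mathbf m'},\qquad|\mathbf m|\le2^{|\mathbf m'|}.$$
Sum first over $n$, using
$$\sum_n\min\{u2^{n/2},\,v2^{-n(b-1)/2}\}\lesssim u^{1-1/b}v^{1/b}.$$
This gives
$$W(\delta)\lesssim J\delta^{1-1/b}\sum_{\mathbf m'}2^{|\mathbf m'|}D_{\mathbf m'}^{(b-1)/(2b)}\varrho_{\mathbf m'}^{1/b}.$$

Put $c_m=\binom{J+m-1}m$, so that $\binom{J2^i+m-1}m\le2^{im}c_m$. The sum over $\mathbf m'$ is at most
$$\prod_{i\ge0}\ \sum_{m\ge0}z_i^m\,c_m^{(b-1)/(2b)}\Big(\frac{J^m}{m!}\Big)^{1/(2b)},\qquad z_i=2(a2^{-i})^{1/(2b)}.$$
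There are two kinds of factors.

- If $z_i\le1/2$, use $J^m/m!\le c_m$ and $c_m\ge1$. The factor is at most $\sum_mz_i^mc_m=(1-z_i)^{-J}\le e^{2Jz_i}$.
- There are boundedly many other factors. For these, use $c_m\le2^{J+m}$ and $J^m/m!\le e^{\omega J}\omega^{-m}$ with $\omega=(4z_0)^{2b}$. Each factor is at most $2^{J+1}e^{\omega J}$.

Since $\sum_iz_i<\infty$, we get $W(\delta)\le e^{AJ}\delta^{1-1/b}$. By Sudakov's minoration [26, Chapter 7], the intersection of $\mathcal C$ with a ball of radius $\delta$ contains a $\delta/2$-net of logarithmic size $\lesssim W(\delta)^2/\delta^2\le e^{AJ}\delta^{-2/b}$. As $\mathcal C$ is bounded, summing over $\delta=2\eta,4\eta,\dots$ proves the lemma. ∎

To finish, write the law of $(s,y)$ as a mixture of $2G$ terms, indexed by a cell and a sign. Each term has a weight $w$ and a prior on its cell. Fix $\eta\le1$.

Replace each prior by one whose embedding is the nearest point of the net in Lemma 5. Replace the weights by weights $w'$ proportional to $\lceil Mw\rceil$, where $M=\lceil2G/\eta^2\rceil$. Then $w\le(1+\eta^2)w'$. By the log-sum inequality and Lemma 4, the true law $P$ and the new law $P'$ satisfy $\mathrm{KL}(P\|P')\le e^{AJ}\eta^2$.

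Let $F$ consist of the Bayes predictors of all the laws $P'$. Then
$$\log|F|\le2G\big(\log(M+1)+e^{AJ}\eta^{-2/b}\big),$$
which is at most $e^{AJ}\eta^{-2/b}$ after increasing $A$. By (1) and (2),
$$r(l,N)\le e^{AJ}\big(\eta^2+\eta^{-2/b}/l\big).$$
Choose $\eta^2=l^{-b/(b+1)}$. ∎

### A.8 Proof of the Lower Bound in Theorem 2

For every $D\ge1$, the span of the first $D+1$ eigenfunctions contains a $D$-dimensional space $U_D$ of functions with $\nu$-mean zero. On this space, $\|g\|_H\lesssim D^{b/2}\|g\|$. Also $\|g\|_\infty\lesssim\|g\|_H$, because $k$ is bounded. So there is $c_0>0$ with the following property. If $g$ and $g'$ lie in balls of the form
$$\{g\in U_D:\|g\|^2\le c_0D^{-b}\},$$
possibly with different values of $D$, then $1+g+g'\in\mathcal P$. By a volume argument, each such ball contains $2^D$ points separated by half its radius.

**A code.** Take $D_0=\lfloor c_1(N-1)^{1/(b+1)}\rfloor$ and $G=2^{D_0}$. The packing above gives densities $q_j=1+g_j$ for $j\le G$. If $D_0=0$, take only $q_1=1$, which is decoded without error. Otherwise, by (4), maximum likelihood decoding from $u_2,\dots,u_N$ errs under each $q_j$ with probability at most
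$$2^{D_0}\exp\big(-\kappa c_0(N-1)D_0^{-b}/32\big)\le1/4,$$
provided that $c_1$ is small. Call this decoder $\hat\jmath$, and note that $G\gtrsim e^{cJ}$. If $l\le G/4$, Lemma 1 gives $r\ge1/4$.

**Perturbing each codeword.** Now let $n=4l/G>1$. Put
$$D=\lceil n^{1/(b+1)}\rceil,\qquad\xi^2=c_2N^{-2}D^{-b},\qquad w_j=\frac\xi{\sqrt D}\sum_{i\le D}\sigma_{ji}\varphi_i.$$
Here $(\varphi_i)$ is an $L^2$-orthonormal basis of $U_D$, the $\sigma_{ji}$ are independent fair signs, and $c_2\le c_0$ is small. Under $\mathcal M_\sigma$, the index $j$ is uniform, $y$ is an independent fair sign, and $x=q_j+yw_j$. Expectations below include $\sigma$.

*The Bayes predictor.* By (4) and Pinsker's inequality, $\hat\jmath$ is still correct with probability at least $1/2$ under each $q_j\pm w_j$. Let $g(s)=(w_{\hat\jmath}/q_{\hat\jmath})(u_1)$.

On the event $\hat\jmath\ne j$, the signs in $w_{\hat\jmath}$ are independent of $(s,y)$, so this event contributes zero to $\mathbb E[yg]$. Given $(j,y,\sigma)$, the point $u_1$ is independent of $\hat\jmath$, and
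$$\mathbb E\big[y\,(w_j/q_j)(u_1)\mid j,y,\sigma\big]=\int\frac{w_j^2}{q_j}\,d\nu\ge\kappa\xi^2.$$
Thus $\mathbb E[yg]\ge\kappa\xi^2/2$, while $\mathbb Eg^2\le\kappa^{-3}\xi^2$. By the Cauchy–Schwarz inequality, $\mathbb Ef_N^2\ge\kappa^5\xi^2/4$. So the average Bayes risk is at most $1-\kappa^5\xi^2/4$.

*Any estimator.* Reveal the indices of all training bags and of the test bag. Let $Z$ be the resulting training data. Given $Z$ and the test index $j$, the class-conditional laws of the test bag are $m_\pm=\mathbb E[(q_j\pm w_j)^N\mid Z]$. As in (8), the conditional risk is at least $1-\chi^2(m_+\|m_-)$.

Apply Lemma 4 with centre $q_j$ and with $N\xi^2$ in place of $J$. The even moments cancel, so
$$\chi^2(m_+\|m_-)\lesssim N\big\|\mathbb E[w_j\mid Z]\big\|^2+(N\xi^2)^3.$$
Write $\mathsf I$ for mutual information. Then
$$\sum_{j,i}\mathbb E\big(\mathbb E[\sigma_{ji}\mid Z]\big)^2\le2\sum_{j,i}\mathsf I(\sigma_{ji};Z)\le2\,\mathsf I(\sigma;Z)\le\frac{2lN\xi^2}\kappa.$$
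The three steps use Pinsker's inequality, independence of the signs, and comparison with the model in which all $w_j=0$.

Now average over $j$, and use $n\le D^{b+1}$. We get
$$\mathbb E\chi^2(m_+\|m_-)\lesssim\xi^2\big(N^2\xi^2n/D+N^3\xi^4\big)\lesssim c_2\xi^2,$$
with implied constants independent of $c_2$. For small $c_2$, therefore,
$$r(l,N)\gtrsim\xi^2\gtrsim N^{-2}(G/l)^{b/(b+1)}\gtrsim e^{cJ}l^{-b/(b+1)}.$$
Together with the case $l\le G/4$, this proves the lower bound. ∎

### A.9 Proof of Theorem 3

Here constants may depend on $N$, but not on $l$ or $\mathcal M$. Write $k_1\preceq k_2$ if $k_2-k_1$ is positive semidefinite. This order is preserved under products of kernels. Comparing Fourier coefficients gives $1\preceq k$ and, since $\tau>d/2$, $k^2\preceq ak$ for some $a\ge1$.

**The Bayes predictor lies in $H^{\otimes N}$.** The squared norm of $H^{\otimes N}$ is equivalent to $\sum\|\partial^{\gamma}f\|^2$, where the sum is over $\gamma=(\gamma_1,\dots,\gamma_N)$ with every $|\gamma_n|\le\tau$. We have
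$$f_N=h/m,\qquad h=\mathbb E[y\,p^N],\qquad m=\mathbb E[p^N]\ge\kappa^N.$$
First replace each density by its convolution with a fixed smooth probability density. This preserves $\mathcal P$. Then $\partial^\gamma f_N$ is a fixed linear combination of terms
$$m^{-e}\,\partial^{\gamma^1}h\ \partial^{\gamma^2}m\cdots\partial^{\gamma^e}m,\qquad\sum_{i\le e}\gamma^i=\gamma,\quad e\le N\tau+1.$$
Each product of derivatives is an average of tensor products, with coefficients bounded by one. By Minkowski's inequality, its $L^2$ norm is at most
$$\sup_{p_1,\dots,p_e\in\mathcal P}\ \prod_{n\le N}\Big\|\prod_{i\le e}\partial^{\gamma_n^i}p_i\Big\|.$$
Each factor is bounded, by Hölder's inequality and the Gagliardo–Nirenberg bound $\|\partial^\zeta p\|_{L^{2\tau/|\zeta|}}\lesssim\|p\|_H$ for $|\zeta|\le\tau$. As the smoothing is removed, $h/m$ converges uniformly. Weak compactness then gives $\|f_N\|_{H^{\otimes N}}\lesssim1$ in general.

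**It is an RKHS function of the embedding.** For a partition $\Pi$ of $\{1,\dots,N\}$, let $f_\Pi$ be the restriction of $f_N$ in which the arguments in each block coincide. Since $k^n\preceq a^{n-1}k$, we have $\|f_\Pi\|_{H^{\otimes|\Pi|}}\lesssim1$.

By symmetry, $N!f_N(s)$ is the sum of $f_N(u_{n_1},\dots,u_{n_N})$ over all tuples of distinct indices. Inclusion–exclusion over coincidences of the indices gives
$$N!\,f_N(s)=\sum_\Pi c_\Pi N^{|\Pi|}\big\langle f_\Pi,\hat\mu_s^{\otimes|\Pi|}\big\rangle,$$
with integers $c_\Pi$ depending only on $\Pi$. The kernel $K$ has feature map $(\mu^{\otimes n}/\sqrt{n!})_{n\ge0}$. Hence $f_N(s)=f^*(\hat\mu_s)$ for some $f^*$ with $\|f^*\|_{\mathcal H}\lesssim1$.

**Effective dimension.** Put $\mathbf k(s,s')=\prod_nk(u_n,u'_n)$. By convexity of the squared norm and $1\preceq k$,
$$\langle\hat\mu_s,\hat\mu_{s'}\rangle_H\preceq\frac1N\sum_nk(u_n,u_n')\preceq\mathbf k.$$
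Also $\mathbf k^n\preceq a^{Nn}\mathbf k$ for all $n\ge0$. Therefore $K(\hat\mu_s,\hat\mu_{s'})\preceq e^{a^N}\mathbf k$.

Let $T$ be the covariance operator of $K$ under the law of $\hat\mu_s$. The bag density is at most $\kappa^{-N}$. By the min–max principle, the eigenvalues of $T$ are bounded, up to a constant, by the ordered products $t_{j_1}\cdots t_{j_N}$. For $v\ge1$, at most $v(1+\log v)^{N-1}$ tuples satisfy $j_1\cdots j_N\le v$. Since $b>1$ and $\lambda\ge1/l$,
$$\mathcal N(\lambda):=\operatorname{Tr}[(T+\lambda)^{-1}T]\lesssim\lambda^{-1/b}(\log l)^{N-1}.$$

**Conclusion.** We use [27, Theorem 1], in the Hilbert space form noted there. Suppose that the kernel is bounded by $B_K$, that the regression function $f^*$ lies in $\mathcal H$, and that the conditional variance is at most one. Then ridge regression has expected excess risk at most
$$\Big(1+\frac{B_K}{\lambda l}\Big)^2\Big(\lambda\|f^*\|_{\mathcal H}^2+\frac{\mathcal N(\lambda)}l\Big).$$
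These conditions hold for the independent pairs $(\hat\mu_{s_i},y_i)$. For the stated $\lambda$, we have $\lambda l\ge1$ and $\mathcal N(\lambda)/l\lesssim\lambda$. The bound is therefore $O(\lambda)$. ∎
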